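# The Number of Optimal Switches in Nonlinear Switched Systems with Multiple Time-delays

Claude

*Autonomous unpublished manuscript*

**Abstract** Switching time optimization assumes that finitely many switches are enough. We examine this assumption for a nonlinear switched system with $C^2$ data, any number of subsystems, and constant state delays that need not be commensurate. The switching sequence is free, and there are no dwell-time or state constraints. We first prove an exclusion principle: where an explicit coupling coefficient, the Goh function, is nonzero, a locally optimal relaxed control cannot alternate rapidly between subsystems both at a given time and one delay later. We then show that such a control has finitely many arcs if the relevant Goh functions are nonzero and a first- or second-order sign condition holds for pure subsystems. Under the first-order condition it is an ordinary switching law, and a uniform version of the hypotheses bounds its number of switches in advance. Next, for two subsystems, we add delay terms of small size $\kappa$ to a problem whose unique solution has a nondegenerate sliding arc longer than the shortest delay. If the limiting Goh functions do not vanish, then the number of optimal arcs has exact order $1/\kappa$. Finally, we show that the condition on the Goh functions cannot be dropped even generically: on a $C^2$-open set of problems, every optimal control has infinitely many arcs.

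## 1 Introduction

A *switched system* is governed at each instant by one of several subsystems. In many applications the subsystems also depend on past states. A standard way of optimizing such a system is to fix a finite sequence of subsystems and treat the switching times as decision variables. Gradient formulae for this problem were obtained in [1] for one delay, and by Liu, Loxton and Teo [2] for multiple delays. A time-scaling method was developed later in [3]. In all of these methods, the number of switches is chosen by the user.

This raises the question of whether any finite number is enough. The best possible cost is attained by a *relaxed control*, which may mix several subsystems [4]. An optimal relaxed control can contain *sliding arcs*, on which mixing persists, and it can have infinitely many arcs [5]. Much is known about these possibilities when there are no delays. Bounds on the number of switches are given in [6–8]. Extremals with infinitely many switches can survive perturbation in high dimension [9–11], and the complexity of their switching sets is generically bounded for a single input [12].

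For delay systems, the maximum principle is available [13], as are second-order conditions for singular controls [14,15]. We know of no corresponding count of switches for general nonlinear systems with multiple delays. There are three obstacles: (i) the derivative of a switching function contains the control at earlier and later times, so it can vanish for a mixture of subsystems although it is nonzero for every pure choice; (ii) the reduction to a delay-free problem in [16] needs commensurate delays and produces many inputs; and (iii) incommensurate delays can link one instant to infinitely many others.

The aim of this paper is to overcome these obstacles. Our method examines one pair of linked instants at a time, and therefore needs no arithmetic condition on the delays. Theorem 1 shows that a nonzero Goh function prevents rapid alternation at both instants. Consequently, wherever the control is irregular, it is pure at the linked instants, which removes obstacle (i). Theorem 2 deduces that there are finitely many arcs, under sign conditions that involve only pure subsystems. Theorem 3 gives an a priori bound when the first-order conditions hold on the whole horizon, and in that case the problem in [2], without dwell-time constraints, attains the relaxed optimum. Theorems 4 and 5 concern two subsystems with weak delay terms near a nondegenerate sliding arc. They give matching upper and lower bounds on the number of arcs, and an open set of problems on which this number is infinite.

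Several ingredients come from earlier work. The costate system is that of [2,13]. Varying two controls around a closed loop is Goh's idea [17]. Bounding the number of switches through a second variation goes back to Agrachev and Gamkrelidze [7], and the convexity argument in Lemma 5 is classical. The new step is to assemble a loop from many small variations, without assuming any regularity of the control. We close the paper with three examples.

## 2 Problem Formulation

Consider the following system with $q$ subsystems, also called *modes*, and $m$ time-delays:

$$\dot x(t)=\sum_{i=1}^q u_i(t)f^i(t,x(t),\tilde x(t)),\quad t\in[0,T],\tag{1a}$$

$$x(t)=\phi(t),\quad t\le 0,\tag{1b}$$

where $x(t)\in\mathbb R^n$ is the *state*; $\tilde x(t)=(x(t-\alpha_1),\dots,x(t-\alpha_m))$ is the *delayed state*; and $0<\alpha_1<\dots<\alpha_m$ are the *time-delays*. A *control* is a measurable function $u$ with $u_i\ge0$ and $\sum_iu_i=1$. It is a *switching law* if it is piecewise constant with values among the unit vectors $e_1,\dots,e_q$. The cost is

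$$J(u):=\Phi(x(T)).\tag{2}$$

A running cost can be absorbed into an extra state. System parameters, as in [2], can be frozen at their optimal values.

**Assumption 1** *The functions $f^i$, $\phi$ and $\Phi$ are twice continuously differentiable.*

**Assumption 2** *All trajectories of (1) remain in a fixed ball.*

All norms of the data are taken over slightly larger compact sets of arguments. Let $L$ bound their $C^2$ norms. Put $\alpha_0:=0$ and $h_0:=\min_j(\alpha_j-\alpha_{j-1})$. In Sections 3 and 4, $C$ and the constants in $O(\cdot)$ depend only on $L,T,n,m,q$ and $h_0$.

**Problem (P).** Given a sequence of $p$ modes, with consecutive modes distinct, choose switching times $0\le\tau_1\le\dots\le\tau_{p-1}\le T$ to minimize (2).

**Problem (R).** Minimize (2) over all controls.

A control is *locally optimal* if it is a local minimizer of Problem (R) in the $L^1$ norm.

Mode $i$ is *used* in an interval $P$ if $u_i>0$ on a subset of $P$ of positive measure. The interval is an *arc* if every mode used in it has $u_i>0$ almost everywhere in it. An arc is *bang* if it uses one mode, and *sliding* otherwise. Let $N(u,P)\le\infty$ be the least number of arcs into which $P$ can be cut, and let $N(u):=N(u,[0,T])$. The *neighbours* of a time or interval are its translates by $\pm\alpha_j$, $j\ge1$, that lie in $[0,T]$.

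## 3 Cost Variation

### 3.1 Preliminaries

We write $f^i(t)$ for $f^i(t,x(t),\tilde x(t))$, and $\partial_j$ for differentiation with respect to $x(t-\alpha_j)$. The *costate* of a control $u$ solves

$$\dot\lambda(t)=-\sum_iu_i(t)\,\partial_xf^i(t)^\top\lambda(t)-\sum_{j=1}^m\sum_iu_i(t+\alpha_j)\,\partial_jf^i(t+\alpha_j)^\top\lambda(t+\alpha_j),\tag{3}$$

with $\lambda(T)=\nabla\Phi(x(T))$ and $\lambda(t)=0$ for $t>T$. Define

$$H_i(t):=\lambda(t)^\top f^i(t),\qquad \Theta(t):=\{i:H_i(t)=\min_kH_k(t)\}.$$

The modes in $\Theta(t)$ are said to be *tied* at $t$. The next lemma collects standard facts.

**Lemma 1** *(a) On $[0,T]$, the functions $x$ and $\lambda$ and their Lipschitz constants are bounded by $C$. Replacing $u$ by another control $u+w$ changes $x$ and $\lambda$ by at most $C\|w\|_1$.*

*(b) In the uniform norm, $x$ and $\lambda$ depend continuously on the control (weak\* topology), the data ($C^2$ norm) and the delays.*

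*(c) If $H^\theta$ corresponds to $u+\theta w$, then*

$$J(u+w)-J(u)=\int_0^1\!\!\int_0^TH^\theta(t)^\top w(t)\,dt\,d\theta.\tag{4}$$

*Proof* Part (a) follows from Gronwall's lemma. Part (b) follows from the Arzelà–Ascoli theorem and uniqueness, since (1) and (3) are linear in $u$. For (c), the state variation $y=\partial x/\partial\theta$ solves the linearization of (1) with forcing $\sum_iw_if^i$ and zero history. Integrating $(\lambda^\top y)^{\cdot}$ and shifting time in the delayed terms gives $\nabla\Phi^\top y(T)=\int H^\top w$. ∎

By (b), Problem (R) has a solution, and its value is the infimum of $J$ over switching laws. By (c), a locally optimal control satisfies

$$u_i(t)>0\ \Longrightarrow\ i\in\Theta(t)\quad\text{for almost every }t.\tag{5}$$

Now define the $q\times q$ matrices

$$\Omega_{ik}(t):=\lambda(t)^\top\big(\partial_xf^i(t)f^k(t)-\partial_xf^k(t)f^i(t)\big),$$

$$B^j_{ik}(s):=\lambda(s+\alpha_j)^\top\partial_jf^k(s+\alpha_j)f^i(s),\quad s\in[0,T-\alpha_j],\quad j\ge1,$$

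with $B^j:=0$ outside this interval. Differentiating $H_i$ and using (1) and (3) gives, for every control,

$$\dot H(t)=\eta(t)+\Omega(t)u(t)+\sum_{j=1}^m\Big\{B^j(t-\alpha_j)^\top u(t-\alpha_j)-B^j(t)u(t+\alpha_j)\Big\},\tag{6}$$

where

$$\eta_i(t):=\lambda(t)^\top\partial_tf^i(t)+\sum_{j:\,t<\alpha_j}\lambda(t)^\top\partial_jf^i(t)\dot\phi(t-\alpha_j).$$

The coefficients in (6) are bounded, and they are Lipschitz between the *break points* $\alpha_j$ and $T-\alpha_j$. By Lemma 1(a), they change by $O(\|w\|_1)$ when $u$ is replaced by $u+w$.

Put $B^0:=\Omega$. A *mode difference* is a vector $e_i-e_k$ with $i\ne k$. For mode differences $d$ and $d'$, we call $d^\top B^j(s)d'$ a *Goh function*.

### 3.2 Variations on Two Linked Intervals

Fix $j\in\{0,\dots,m\}$. If $j\ge1$, define

$$\hat w(s):=\begin{pmatrix}w(s)\\ w(s+\alpha_j)\end{pmatrix},\qquad M(s):=\begin{pmatrix}\Omega(s)&-B^j(s)\\ B^j(s)^\top&\Omega(s+\alpha_j)\end{pmatrix}.$$

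If $j=0$, put $\hat w:=w$ and $M:=\Omega$. In both cases $M$ is antisymmetric. We define $\hat H$ in the same way as $\hat w$.

**Lemma 2** *Let $I=[s_0,s_0+h]\subset[0,T-\alpha_j]$ with $h<h_0$. Let $u$ and $u+w$ be controls, with $w$ supported in $I\cup(I+\alpha_j)$. Put $\xi(s):=\int_{s_0}^s\hat w$, and suppose that $\xi(s_0+h)=0$. Then*

$$J(u+w)-J(u)=\int_0^TH^\top w\,dt-\frac12\int_I\xi^\top M(s_0)\hat w\,ds+O(h\|w\|_1^2).\tag{7}$$

*Proof* Since $h<h_0$, the only delay that can link two points of $I\cup(I+\alpha_j)$ is $\alpha_j$. Subtracting (6) for $u$ from (6) for $u+\theta w$ therefore gives

$$\frac{d}{ds}(\hat H^\theta-\hat H)=\theta M(s)\hat w(s)+O(\|w\|_1),\quad s\in I.$$

The function $\xi$ vanishes at both ends of $I$, and $|\xi|\le\|w\|_1$. Thus, integration by parts yields

$$\int_I(\hat H^\theta-\hat H)^\top\hat w\,ds=-\theta\int_I\xi^\top M(s)\hat w\,ds+O(h\|w\|_1^2).$$

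As $M$ is Lipschitz on $I$, replacing $M(s)$ by $M(s_0)$ adds an error of the same order. Substituting into (4) completes the proof. ∎

The next lemma shows that time can be transferred between any two used modes at quadratic cost, however irregular the control may be.

**Lemma 3** *Let $u$ satisfy (5). Suppose that modes $i$ and $k$ are both used in an open interval $P$, and that all differences $H_l-H_{l'}$ have Lipschitz constant at most $\Lambda$ on $P$. Then for every sufficiently small $\epsilon>0$ there is a control $u+w$, with $w$ supported in $P$, such that*

$$\int w=\epsilon(e_k-e_i),\qquad\|w\|_1\le2q\epsilon,\qquad\int H^\top w\le q^2\Lambda\epsilon^2.$$

*Proof* Let $U$ be the set of modes used in $P$. Draw an edge $l\to l'$ between two modes of $U$ if there is a function $z$, supported in $P$, with

$$0\le z\le u_l,\qquad\int z=\epsilon,\qquad\int(H_{l'}-H_l)z\le q\Lambda\epsilon^2.$$

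We claim that, for small $\epsilon$, an edge leaves every nonempty proper subset $V$ of $U$. Define the continuous function

$$\chi:=\min_{l\in V}H_l-\min_{l\in U\setminus V}H_l.$$

We consider two cases: (i) $\chi\ge0$ on $P$; and (ii) $\chi<0$ somewhere in $P$.

In case (i), take any $l\in V$. By (5), $\chi=0$ almost everywhere on the set where $u_l>0$. Hence, for some $l'\in U\setminus V$, we have $u_l>0$ and $H_l=H_{l'}$ on a set of positive measure. Let $z$ be a suitable multiple of $u_l$ on this set, and zero elsewhere.

In case (ii), we also have $\chi\ge0$ somewhere, because the modes in $U\setminus V$ are used. Thus, a component of $\{\chi<0\}$ has an endpoint $\tau\in P$. Take the subinterval of this component that is adjacent to $\tau$ and has length $q\epsilon$. Only modes in $V$ are used there, so some $l\in V$ has $\int u_l\ge\epsilon$ over it. Choose $0\le z\le u_l$ on this subinterval with integral $\epsilon$, and let $l'$ minimize $H_{l'}(\tau)$ over $U\setminus V$. Since $\chi(\tau)=0$, we have $H_{l'}(\tau)\le H_l(\tau)$. Hence $H_{l'}-H_l\le\Lambda q\epsilon$ on the subinterval. This proves the claim.

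It follows that there is a simple directed path from $i$ to $k$. Let $w$ be the sum of $z(e_{l'}-e_l)$ over its edges. Each mode is the source of at most one of these edges, so $u+w$ is a control. The path has fewer than $q$ edges, which gives the stated bounds. ∎

### 3.3 The Exclusion Principle

Fix $j$ and two mode differences $d$ and $d'$. Call an interval $P$ *mixed* if both modes of $d$ are used in $P$ and both modes of $d'$ are used in $P+\alpha_j$.

**Theorem 1** *Let $u$ be locally optimal, and suppose that $|d^\top B^jd'|\ge\beta>0$ on a closed interval $I\subset[0,T-\alpha_j]$. On $I\cup(I+\alpha_j)$, let $\Lambda$ bound all of the quantities $|\dot H_i-\dot H_k|$ and, if $q\ge3$, also $|\Omega|$. Then $I$ can be cut into at most*

$$C\Big(1+\frac\Lambda\beta\Big)\Big(1+\frac{|I|}\beta\Big)\tag{8}$$

*intervals, none of which is mixed. One can always take $\Lambda=C$.*

*Proof* First suppose that $I=[s_0,s_0+h]$ with $h<h_0$, and that $I$ contains disjoint mixed open intervals $P_1<\dots<P_{4K}$. We will bound $K$.

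Put $D_1=(d,0)$ and $D_2=(0,d')$ if $j\ge1$. Put $D_1=d$ and $D_2=d'$ if $j=0$. Changing the sign of $D_2$ if necessary, we have

$$\mu:=D_1^\top M(s_0)D_2\ge\beta.$$

Let $E_r$ equal $D_1$, $D_2$, $-D_1$ and $-D_2$ on the four successive blocks of $K$ indices. Apply Lemma 3 on $P_r$ or on $P_r+\alpha_j$, as appropriate, to obtain a variation with $\int_{P_r}\hat w=\epsilon E_r$. These variations have disjoint supports. Their sum $w$ satisfies the hypotheses of Lemma 2, and

$$\|w\|_1\le8qK\epsilon,\qquad\int H^\top w\le4q^2K\Lambda\epsilon^2.$$

At the start of $P_r$, the function $\xi$ equals $X_r:=\epsilon\sum_{r'<r}E_{r'}$. Therefore,

$$\int_{P_r}\xi^\top M(s_0)\hat w=\epsilon X_r^\top M(s_0)E_r+\int_{P_r}(\xi-X_r)^\top M(s_0)\hat w.$$

The last integral involves only one diagonal block of $M$. It is $O(\Lambda\epsilon^2)$ if $q\ge3$. It vanishes if $q=2$, because $\xi-X_r$ and $\hat w$ are then parallel.

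By antisymmetry, the first term on the right is zero for $r$ in the first and fourth blocks. It equals $K\mu\epsilon^2$ for $r$ in the second and third blocks. Substituting into (7), and taking $\epsilon$ small enough for local optimality to apply, we obtain

$$0\le J(u+w)-J(u)\le\big(-\beta K^2+C_1\Lambda K+C_1hK^2\big)\epsilon^2,$$

where $C_1$ is a constant of the type $C$. If $h\le\beta/(2C_1)$, then $K\le2C_1\Lambda/\beta$. Hence, with $K_0:=\lfloor2C_1\Lambda/\beta\rfloor+1$, such an interval $I$ does not contain $4K_0$ disjoint mixed intervals.

We now cut this interval. Note that every mixed open interval contains a compact mixed subinterval. Put $a_0:=s_0$ and, while $a_r<s_0+h$, define

$$a_{r+1}:=\sup\{a\in[a_r,s_0+h]:(a_r,a)\text{ is not mixed}\}.$$

We have $a_{r+1}>a_r$, since otherwise there would be infinitely many disjoint mixed intervals to the right of $a_r$. The interval $(a_r,a_{r+1})$ is not mixed, whereas $(a_r,a_{r+2})$ is mixed whenever it is defined. Thus, the construction reaches $s_0+h$ in fewer than $8K_0$ steps.

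Finally, cut a general $I$ into pieces of length at most $\min\{h_0/2,\beta/(2C_1)\}$. Since $\beta\le C$, at most $C(1+|I|/\beta)$ pieces are needed. This gives (8). ∎

## 4 Finite Switching

### 4.1 Intervals that Use Two Modes

For a pair of modes $i,k$, define

$$f:=\tfrac12(f^i+f^k),\qquad g:=\tfrac12(f^i-f^k),\qquad v:=u_i-u_k,\qquad\sigma:=\lambda^\top g.$$

We call $\sigma=\frac12(H_i-H_k)$ the *switching function*. Put $G:=\partial_tg+\partial_xg\,f-\partial_xf\,g$ and

$$\psi:=\lambda^\top G,\qquad A:=\lambda^\top(\partial_tG+\partial_xG\,f-\partial_xf\,G),\qquad R:=\lambda^\top(\partial_xg\,G-\partial_xG\,g).$$

Let $D$ be the largest $C^1$ norm of the functions $\partial_jf^l$. This number measures the strength of the delay terms. Finally, let $\Gamma$ consist of $0$ and all of the numbers $\pm\alpha_j$ and $\pm\alpha_j\pm\alpha_{j'}$.

**Lemma 4** *Suppose that only modes $i$ and $k$ are used in an open interval $P$. Then, on $P$,*

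$$\dot\sigma=\psi+O(D),\qquad\dot\psi=A-Rv+O(D).\tag{9}$$

*Suppose also that $P$ contains no break point and that all of its neighbours are bang arcs. Then $\dot\sigma$ is Lipschitz on $P$, and*

$$\ddot\sigma=A-Rv+O(D).\tag{10}$$

*Moreover, once the modes on the neighbours are given, $\ddot\sigma(t)$ is an affine function of the vectors $u(t+\gamma)$, $\gamma\in\Gamma$, with piecewise continuous coefficients.*

*Proof* Multiply (6) by $\frac12(e_i-e_k)^\top$. The terms that contain no $\partial_jf^l$ add up to $\psi$, whatever the value of $v$. Each remaining term contains a factor $\partial_jf^l$, and is therefore $O(D)$. Differentiating $\psi$ by means of (1) and (3) gives $A-Rv$, together with terms containing $\partial_jf^l$ or $\partial_jG$. These are also $O(D)$, which proves (9).

If the neighbours are bang arcs, then the remaining terms in $\dot\sigma$ have Lipschitz constant $O(D)$. This proves (10). In this case $\dot\sigma(t)$ is a $C^1$ function of $t$, of $x$ at times $t+\gamma$, and of $\lambda$ at the times $t$ and $t+\alpha_j$. The last assertion follows from (1), (3) and the chain rule. ∎

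**Lemma 5** *Let $u$ satisfy (5) and use only modes $i$ and $k$ in $P$. Suppose that $\dot\sigma$ is Lipschitz on $P$, that $\ddot\sigma>0$ almost everywhere on $\{v=-1\}$, and that $\ddot\sigma<0$ almost everywhere on $\{v=1\}$. Then the zero set of $\sigma$ in $P$ is connected, and $N(u,P)\le3$.*

*Proof* By (5), $v=-\operatorname{sign}\sigma$ wherever $\sigma\ne0$. Hence $|\sigma|$ is convex on every component of $\{\sigma\ne0\}$, and no such component can lie between two zeros. If the zero set has positive length, then $\ddot\sigma=0$ on its interior, so $|v|<1$ almost everywhere there. It is then a sliding arc. The rest of $P$ consists of at most two bang arcs. ∎

### 4.2 Finiteness and an A Priori Bound

Let $i$ and $k$ be tied at $t$. Assign to every time $t+\gamma\in[0,T]$, $\gamma\in\Gamma\setminus\{0\}$, one mode from $\Theta(t+\gamma)$. Insert the corresponding unit vectors into the expressions for $\dot\sigma$ and $\ddot\sigma$ in Lemma 4, and take one-sided limits at $t$. We call the resulting numbers the *pure slopes* and *pure curvatures* of the pair at $t$. There are finitely many of them, and the curvatures also depend on the choice $v=\pm1$.

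**Theorem 2** *Let $u$ be locally optimal, and suppose that the following conditions hold.*

*(H1) For $j\ge1$, we have $d^\top B^j(s)d'\ne0$ whenever the modes of $d$ are tied at $s$ and the modes of $d'$ are tied at $s+\alpha_j$.*

*(H2) We have $\Omega_{ik}+\Omega_{kl}+\Omega_{li}\ne0$ at every time at which three distinct modes $i,k,l$ are tied.*

*(H3) For every time and every pair tied at that time, either (a) all pure slopes are nonzero; or (b) all pure curvatures are positive for $v=-1$ and negative for $v=1$.*

*Then $N(u)<\infty$. If alternative (a) always holds, then $u$ agrees almost everywhere with a switching law.*

*Proof* By compactness, it suffices to show that each time has one-sided neighbourhoods consisting of finitely many arcs, and that these can be taken to be bang arcs under (a). We treat the right side of a time $t<T$. The left side is identical.

Let $U(t)$ be the set of modes used in every interval $(t,t+\epsilon)$. For small $\epsilon$, no other mode is used there. By (5) and continuity, $U(t)\subset\Theta(t)$.

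Suppose that $U(t)$ contains distinct modes $i,k,l$. For $d=e_i-e_k$ and $d'=e_k-e_l$, we have

$$d^\top\Omega d'=\Omega_{ik}+\Omega_{kl}+\Omega_{li}.$$

By (H2), Theorem 1 with $j=0$ applies to a short interval $[t,t+\epsilon]$. The first piece of the resulting partition is not mixed, contrary to the definition of $U(t)$. Hence $|U(t)|\le2$. If $|U(t)|=1$, then $(t,t+\epsilon)$ is a bang arc.

It remains to consider $U(t)=\{i,k\}$. Let $t'=t\pm\alpha_j\in[0,T)$. If $U(t')$ contained two modes, then (H1) and Theorem 1, applied to a short interval starting at $\min\{t,t'\}$, would give the same contradiction. Thus, for small $\epsilon$, all neighbours of $P=(t,t+\epsilon)$ are bang arcs, and Lemma 4 applies on $P$.

The limit $\dot\sigma(t^+)$ is a pure slope, and $\sigma(t)=0$. Under (a), $\sigma$ therefore has a strict sign just after $t$. Only one of the two modes can then be used, which is a contradiction.

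Under (b), note that for $s$ close to $t$ the vector $u(s+\gamma)$ is supported in $\Theta(t+\gamma)$. By Lemma 4, where $v(s)=\pm1$, the value $\ddot\sigma(s)$ differs by $o(1)$ as $s\to t$ from a convex combination of the corresponding pure curvatures. Lemma 5 then gives $N(u,P)\le3$ for small $\epsilon$. ∎

Without delays, alternative (b) reads $R>|A|$. This is the strict Legendre–Clebsch condition with an interior singular control. By (10), alternative (b) holds whenever $R-|A|>CD$, but Theorem 2 itself does not require $D$ to be small.

**Theorem 3** *Let $0<\beta\le1$. Suppose that, for every control and at all times, whether or not the modes involved are tied:*

*(i) the quantities in (H1) and (H2) have modulus at least $\beta$, on $[0,T-\alpha_j]$ and $[0,T]$ respectively; and*

*(ii) the pure slopes of every pair are nonzero for every assignment of modes to the neighbours.*

*Then every locally optimal control is a switching law with at most $C\beta^{-2}$ switches. Hence Problem (P), with the cyclic sequence $1,\dots,q,1,\dots$ of length $p\ge C\beta^{-2}$, attains the minimum of Problem (R). Moreover, every local minimizer of Problem (P) whose durations are all positive has at most $C\beta^{-2}$ switches.*

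*Proof* Apply Theorem 1 on $[0,T-\alpha_j]$ to each Goh function in (i). Cut $[0,T]$ at all of the resulting points, at their translates by the corresponding $\alpha_j$, and at the break points. This gives at most $C\beta^{-2}$ pieces.

Each piece uses at most two modes. If it uses two, then all of its neighbours are bang arcs. On such a piece $\dot\sigma$ is continuous, and it is nonzero by (ii). Hence $\sigma$ is strictly monotone, and by (5) there is at most one switch. This proves the first assertion. The second follows because zero durations are allowed in Problem (P).

Now consider a local minimizer of Problem (P) with positive durations. By (4), $H_i=H_k$ at each switching time between modes $i$ and $k$. Moving that time by $\epsilon$ transfers duration $\epsilon$ between them, in either direction, with $|\int H^\top w|\le\Lambda\epsilon^2$. The modes used in an open interval are connected through the switching times inside it. Thus, the conclusion of Lemma 3 holds with $u+w$ feasible for Problem (P), and the proof of Theorem 1 applies. On each piece of the above partition, the switching times are zeros of a strictly monotone function. This proves the last assertion. ∎

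## 5 Weak Delay Terms

In this section $q=2$, and we use the notation of Section 4.1 for the pair $1,2$. Equation (6) becomes

$$\dot\sigma(t)=\psi(t)+r(t)+\sum_{j=1}^m\big\{b_j(t-\alpha_j)v(t-\alpha_j)-b_j(t)v(t+\alpha_j)\big\},\tag{11}$$

where

$$b_j(s):=\lambda(s+\alpha_j)^\top\partial_jg(s+\alpha_j)\,g(s)$$

is one quarter of the Goh function. The coefficients $r(t)$, $b_j(t)$ and $b_j(t-\alpha_j)$ are $O(D)$, and so are their Lipschitz constants between break points.

We start from a *reference problem*, marked by bars, whose subsystems $\bar f^i$ do not depend on $\tilde x$.

**Assumption 3** *The reference problem has a unique optimal control. Its switching function $\bar\sigma$ vanishes on a closed interval $S$ of positive length, on which $\bar R>|\bar A|$. All other zeros of $\bar\sigma$ are simple.*

Fix distinct positive delays $\bar\alpha_1<\dots<\bar\alpha_m$ and $C^2$ functions $F^i(t,x,\tilde x)$, $i=1,2$. Let $\mathcal O(\kappa,\delta)$ be the open set of problems satisfying

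$$\|f^i-\bar f^i-\kappa F^i\|_{C^2}<\delta\kappa,\qquad\|\phi-\bar\phi\|_{C^2},\ \|\Phi-\bar\Phi\|_{C^2},\ |\alpha_j-\bar\alpha_j|<\delta.$$

Along the reference solution, define the *limiting Goh functions*

$$\beta_j(s):=\tfrac12\bar\lambda(s+\bar\alpha_j)^\top\partial_j(F^1-F^2)(s+\bar\alpha_j)\,\bar g(s).$$

From now on, positive constants $c$ and $C$ may depend on these fixed data, but not on $\kappa$.

### 5.1 Preliminaries

By Lemma 5 and Assumption 3, there are a constant $c_0>0$ and a closed interval $S'$, which is a neighbourhood of $S$ in $[0,T]$, such that $\bar R-|\bar A|\ge3c_0$ on $S'$ and $\bar\sigma\ne0$ on $S'\setminus S$.

**Lemma 6** *As $\kappa,\delta\to0$, the following statements hold uniformly over all optimal controls of all problems in $\mathcal O(\kappa,\delta)$.*

*(a) $D=O(\kappa)$, and $\sigma,\psi,A,R$ converge uniformly to their reference values. In particular, $R-|A|\ge2c_0$ on $S'$ eventually.*

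*(b) $b_j/\kappa-\beta_j\to0$ uniformly on $[0,T-\alpha_j]$, where $\beta_j$ is extended continuously.*

*(c) The number of zeros of $\sigma$ outside $S'$ is bounded. The zeros in $S'$ approach $S$, and each fixed subinterval of $S$ eventually contains one.*

*Proof* The bound on $D$ follows from the definition of $\mathcal O(\kappa,\delta)$. By Lemma 1(b), every weak\* limit of optimal controls is optimal for the reference problem. Uniqueness then gives the convergence of $x$ and $\lambda$, and hence (a) and (b).

By (9), $\sigma$ is strictly monotone near each of the finitely many simple zeros of $\bar\sigma$. Away from the zeros of $\bar\sigma$, it does not vanish. Finally, on a subinterval of $S$ containing no zero of $\sigma$, the function $\psi$ would be monotone with $|\dot\psi|\ge c_0$. This is eventually impossible, because $\psi\to0$ uniformly on $S$. ∎

The next lemma improves this qualitative convergence to a bound of the correct size.

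**Lemma 7** *Let $u$ satisfy (5), and let $\sigma(t_1)=\sigma(t_2)=0$. Suppose that there are Lipschitz functions $y$ and $\rho$ such that, almost everywhere on $[t_1,t_2]$,*

$$|\dot\sigma-y|\le\rho,\qquad|\dot\rho|\le c_0/2,\qquad\dot y\ge c_0\ \text{ if }v=-1,\qquad\dot y\le-c_0\ \text{ if }v=1.$$

*Then $|\dot\sigma|\le2\rho$ on $[t_1,t_2]$, and every bang arc $[t',t'']\subset[t_1,t_2]$ has length at most $4\rho(t')/c_0$.*

*Proof* Suppose that $y(t)>\rho(t)$ at an interior point. First let $\sigma(t)\ge0$. As long as $y>\rho$ after $t$, the function $\sigma$ is increasing and positive. Then $v=-1$, so $y-\rho$ increases. Hence $y>\rho$ persists up to $t_2$, and $\sigma(t_2)>0$, a contradiction. If $\sigma(t)\le0$, then the same argument backward in time gives $\sigma(t_1)<0$. Thus $y\le\rho$, and by symmetry $|y|\le\rho$. This proves the first assertion.

On a bang arc,

$$c_0(t''-t')\le|y(t'')-y(t')|\le2\rho(t')+\tfrac12c_0(t''-t'),$$

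which proves the second. ∎

### 5.2 Nonvanishing Goh Functions

**Theorem 4** *Let $q=2$ and let Assumption 3 hold. Suppose that $\bar\alpha_1<|S|$, and that $\beta_j(s)\ne0$ whenever $s$ and $s+\bar\alpha_j$ both lie in $S$. Then, for all sufficiently small $\kappa$ and $\delta$, every optimal control of every problem in $\mathcal O(\kappa,\delta)$ satisfies*

$$\frac c\kappa\le N(u)\le\frac C\kappa.$$

*Proof* Let $t_1$ and $t_2$ be the first and last zeros of $\sigma$ in $S'$. By Lemma 6, they converge to the endpoints of $S$, and $\sigma$ has boundedly many zeros outside $[t_1,t_2]$. By (9), Lemma 7 applies with $y=\psi$ and a constant $\rho=C\kappa$. Hence $|\dot\sigma|\le C\kappa$ on $[t_1,t_2]$, and the bang arcs in this interval have length at most $C_2\kappa$ for some constant $C_2$.

On each nonempty interval $I_j:=[t_1,t_2-\alpha_j]$, Lemma 6(b) and compactness give $|b_j|\ge c\kappa$. We can therefore apply Theorem 1 with both $\Lambda$ and $\beta$ of order $\kappa$. It cuts $I_j$ into $O(1/\kappa)$ intervals $P$ such that $P$ or $P+\alpha_j$ is a bang arc.

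Let $Z$ consist of the endpoints of these intervals, the points $0,T,t_1,t_2$, and the zeros of $\sigma$ outside $[t_1,t_2]$. Cut $[0,T]$ at the points of $Z$ and of all the sets $Z\pm\alpha_j$. There are $O(1/\kappa)$ pieces, and none has a break point in its interior. Those outside $[t_1,t_2]$ are bang arcs.

Consider a piece inside $[t_1,t_2]$ that is not a bang arc. None of its neighbours has a point of $Z$ in its interior. A neighbour outside $[t_1,t_2]$ is thus a bang arc. A neighbour inside $[t_1,t_2]$ is also a bang arc, by the choice of the partition of $I_j$. Lemmas 4 and 5 show that the piece consists of at most three arcs. This proves the upper bound.

For the lower bound, note that $|I_1|$ is bounded away from zero. Hence $I_1$ contains at least $c/\kappa$ disjoint intervals $P$ of length $2C_2\kappa$. Neither $P$ nor $P+\alpha_1$ is a bang arc. They cannot both be sliding arcs, since every subinterval of $P$ would then be mixed, contrary to Theorem 1. Thus, every partition of $[0,T]$ into arcs has a cut point inside $P$ or $P+\alpha_1$. Each cut point is counted at most twice, which completes the proof. ∎

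### 5.3 Goh Functions that Change Sign

Fix an index $l$. Call a closed interval $I$ of positive length *isolated* if $I$ and $I+\bar\alpha_l$ lie in the interior of $S$, and the intervals

$$I-\bar\alpha_j,\quad I+\bar\alpha_l+\bar\alpha_j\quad(\text{all }j),\qquad I+\bar\alpha_j,\quad I+\bar\alpha_l-\bar\alpha_j\quad(j\ne l)$$

avoid $0$, $T$ and the zeros of $\bar\sigma$.

**Theorem 5** *Let $q=2$, let Assumption 3 hold, and let $I$ be isolated. For all sufficiently small $\kappa$ and $\delta$, every optimal control of every problem in $\mathcal O(\kappa,\delta)$ satisfies*

$$c\int_{I'}\frac{ds}{|b_l(s)|}-C\ \le\ N(u,I')+N(u,I'+\alpha_l)\ \le\ C\int_{I'}\frac{ds}{|b_l(s)|}+C\tag{12}$$

*on each closed interval $I'\subset I$ on which $b_l\ne0$. If $\beta_l$ takes both signs on $I$, then all of these controls have $N(u)=\infty$.*

*Proof* Enlarge $I$ slightly at both ends to an isolated interval $I^*$. By Lemma 6, the neighbours of $I^*$ and $I^*+\alpha_l$, other than these two intervals themselves, are bang arcs. Neither interval contains a break point. Thus, (11) gives

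$$\dot\sigma(s)=y_1(s)-b_l(s)v(s+\alpha_l),\qquad\dot\sigma(s+\alpha_l)=y_2(s)+b_l(s)v(s),\qquad s\in I^*,$$

where $y_1$ and $y_2$ are Lipschitz. Their derivatives equal $A-Rv+O(\kappa)$, evaluated at $s$ and at $s+\alpha_l$ respectively. Also, $|\dot b_l|=O(\kappa)$.

By Lemma 6(c), $\sigma$ has zeros on both sides of $I$ within $I^*$, and likewise after translation by $\alpha_l$. Apply Lemma 7 on each of the two intervals, with $\rho$ given by $|b_l(s)|$. We obtain

$$|\dot\sigma(s)|,\ |\dot\sigma(s+\alpha_l)|\le2|b_l(s)|,\quad s\in I.\tag{13}$$

Moreover, a bang arc that starts at $s$ in $I$, or at $s+\alpha_l$ in $I+\alpha_l$, and stays in that interval has length at most $4|b_l(s)|/c_0$.

Cut $I'$ from left to right into pieces $P=[s,s+5|b_l(s)|/c_0]$, the last of which may be incomplete. Since $|\dot b_l|=O(\kappa)$, the function $|b_l|$ varies by a factor of at most two on each piece. Hence the integral of $1/|b_l|$ over a complete piece lies between two positive constants.

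By (13), both ratios $\Lambda/\beta$ and $|P|/\beta$ in Theorem 1 are bounded on each piece. That theorem therefore cuts $P$ into boundedly many intervals, each of which is a bang arc or has a bang arc as its translate by $\alpha_l$. The other member of the pair then has only bang neighbours, so it consists of at most three arcs by Lemmas 4 and 5. This proves the upper bound in (12).

If $P$ is complete, then $P$ and $P+\alpha_l$ are too long to be bang arcs. By Theorem 1, they are not both sliding arcs. Hence one of them must be cut, which proves the lower bound.

Finally, suppose that $\beta_l$ takes both signs on $I$. By Lemma 6(b), so does $b_l$. Thus, a component of $\{b_l\ne0\}$ in $I$ has an endpoint $s_*$ with $b_l(s_*)=0$. Since $|b_l(s)|\le C\kappa|s-s_*|$, the integral in (12) diverges as $I'$ approaches $s_*$. Hence $N(u)=\infty$. ∎

The last case of Theorem 5 can be produced from any reference problem that satisfies Assumption 3 and has $\bar g\ne0$ on $S$. Take one delay with $|S|/3<\bar\alpha<|S|$. There is an open interval of points $s_*$ such that $s_*$ and $s_*+\bar\alpha$ are interior to $S$, while $s_*-\bar\alpha$ and $s_*+2\bar\alpha$ are outside $S$. All but finitely many of these points have an isolated neighbourhood. For such a point, let

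$$F^1=-F^2=(t-s_*-\bar\alpha)\,\bar\lambda(s_*+\bar\alpha)\,\bar g(s_*)^\top\tilde x.$$

Since $\bar R>0$ implies $\bar\lambda\ne0$, the function $\beta_1$ changes sign at $s_*$.

## 6 Examples

We consider three problems with the scalar dynamics $\dot x=v\in[-1,1]$, the history $x(t)=0$ for $t\le0$, and the cost

$$J=\int_0^T\Big\{V(t,x(t))+v(t)\sum_{j=1}^mk_j(t)x(t-\alpha_j)\Big\}dt.\tag{14}$$

After adding a state for the running cost, we have $b_j(s)=k_j(s+\alpha_j)$.

### 6.1 Example 1

Let $k_j=1$, and let $V$ be any $C^2$ function with $0<\partial_xV<1$. Then

$$\dot\sigma(t)=-\partial_xV(t,x(t))+\sum_j\{v(t-\alpha_j)-v(t+\alpha_j)\},$$

where terms whose arguments lie outside $[0,T]$ are omitted. Mixtures at the neighbouring times can make this expression vanish. For pure modes, however, the sum is an integer, so no pure slope is zero. By Theorem 3, for every horizon and every choice of delays, Problem (P) with sufficiently many switches attains the relaxed optimum.

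Condition (5) alone does not yield the conclusion of Theorem 2. Take $V=0$, $m=1$, $k_1=1$, $\alpha_1=1$ and $T=2$. The control $v=0$ has $\sigma\equiv0$, so it satisfies (5). Its Goh function is nonzero and its pure slopes are $\pm1$, yet it slides throughout.

### 6.2 Example 2

Let $V=x^2/2$ and $k_j=\kappa$, with $\alpha_1<T$. For $\kappa=0$, the unique optimal control is $v=0$, which is a single sliding arc. Here $S=[0,T]$, $\bar R=1$, $\bar A=0$ and $\beta_j=1$. By Theorem 4, for small $\kappa>0$ every optimal control has between $c/\kappa$ and $C/\kappa$ arcs. This holds, for instance, for the delays $1$, $\sqrt2$ and $\sqrt3$ on any horizon $T>1$.

### 6.3 Example 3

Let $V=x^2/2$, $m=1$, $\alpha_1=1$, $T=2$ and $k_1(t)=\kappa(t-3/2)$. The interval $I=[1/4,3/4]$ is isolated, and $\beta_1(s)=s-1/2$. By Theorem 5, for small $\kappa>0$ every optimal control has infinitely many arcs. For $0<\epsilon\le1/8$, the total number of arcs in $[1/2+\epsilon,3/4]$ and $[3/2+\epsilon,7/4]$ has exact order $\kappa^{-1}\log(1/\epsilon)$. The number of arcs remains infinite under all sufficiently small changes of the delay and all sufficiently small $C^2$ changes of the subsystems, the cost and the history.

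## 7 Conclusions

We have studied how many switches an optimal control of a nonlinear delay system requires. An exclusion principle for linked instants reduced the question to sign conditions on pure subsystems, for arbitrary constant delays. When the first-order conditions hold uniformly, switching time optimization with a bounded number of switches attains the relaxed optimum. For two subsystems and weak delay terms near a nondegenerate sliding arc, the resulting counts have the correct order. In the same setting, a sign change of a Goh function on an isolated interval produces infinitely many arcs on an open set of problems.

The hypotheses of Theorem 2 are sufficient but not necessary. We have not classified the zeros of Goh functions outside isolated intervals, and we do not assert that the control is continuous on its sliding arcs.
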